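# THE TRANSFER OF UNIFORM CONSISTENCY BETWEEN KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let a uniformly continuous density on $\mathbf R^d$ be estimated by the kernel method, with bandwidths $h_n\to0$, from observations that need not be independent. We ask whether uniform consistency with one directly Riemann integrable kernel $K$ forces uniform consistency with all such kernels. If $h_n$ is nonincreasing and $nh_n^d/\log n\to\infty$, this is so for every $K$ and almost every path of every stationary sequence exactly when $\limsup h_{An}/h_n<1$ for some integer $A$. For arbitrary observations and $h_n\sim cn^{-a}$, $0<a<1/d$, it is so exactly when $K*u=0$ has no nonzero solution with $u$ and $x\cdot\nabla u$ bounded. All compactly supported kernels pass this test when $d\le2$. The uniform kernel on a cube passes it in every dimension, and the uniform kernel on a ball fails it for all $d\ge3$.

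## 1. Introduction

Let $X_1,X_2,\dots$ be observations in $\mathbf R^d$, about which nothing is assumed for now, and let $f$ be a uniformly continuous probability density. By a *kernel* we mean any Borel probability density $K$ on $\mathbf R^d$. Given positive numbers $h_n\to0$, put

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).$$

We call $K$ *consistent* along the observations if

$$\sup_x|f_n(x)-f(x)|\to0.\tag{1.1}$$

Let $\mathcal K$ be the class of directly Riemann integrable kernels, that is, those which are continuous almost everywhere and satisfy

$$\int\sup_{\|y-x\|<1}K(y)\,dx<\infty,\tag{1.2}$$

where $\|\cdot\|$ is the maximum norm.

For independent observations with density $f$, Devroye and Wagner (1980) proved that (1.1) holds with probability one when $K\in\mathcal K$ has an integrable, radially decreasing majorant. Their condition on $\{h_n\}$ varies with the tail of $K$. As they note at the end of their paper, Bertrand-Retali (1978) showed that the single condition

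$$nh_n^d/\log n\to\infty\tag{1.3}$$

serves all of $\mathcal K$. Do the kernels behave alike because the observations are independent, or does (1.1) for one kernel already imply (1.1) for the others?

There is a reason for doubt. If the characteristic function $\varphi$ of $K$ vanishes at $\xi$, then $K_h$ erases the ripple $\cos(\xi\cdot x/h)$, which another kernel will display. Wiener's (1932) Tauberian theorem deals with the case in which $\varphi$ has no zeros, but this excludes the uniform and Epanechnikov kernels. On the other hand, successive estimates share most of their data while using different bandwidths, so a ripple which is hidden at one sample size may be exposed at another. For stationary observations the outcome is as follows.

**Theorem 1.** *Let $\{h_n\}$ be nonincreasing with $h_n\to0$.*

(a) *Suppose that*

$$\limsup_n h_{An}/h_n<1\quad\text{for some integer }A.\tag{1.4}$$

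*Let $X_1,X_2,\dots$ be any stationary sequence with a uniformly continuous marginal density $f$. With probability one, either every kernel in $\mathcal K$ is consistent or no kernel at all is consistent.*

(b) *If* (1.4) *fails and* (1.3) *holds, there is a stationary ergodic sequence with a uniformly continuous marginal density along which, with probability one, some kernel in $\mathcal K$ is consistent and the normal kernel is not.*

**Remarks.** Part (a) involves no mixing condition and no condition on $\varphi$. Moreover, whenever all kernels in $\mathcal K$ are consistent, they remain so if $h_n$ is replaced by any $H_n$, possibly a function of the data, with $H_n\to0$ and $\liminf H_n/h_n>0$ (Lemma 2). A strong uniform consistency theorem for stationary data, proved for one convenient kernel and $h_n=n^{-a}$, therefore extends to all of $\mathcal K$ and all such $H_n$.

Without stationarity the answer depends on the kernel. Call $K$ *determining* for $\{h_n\}$ if, for every $f$ and every sequence of points along which $K$ is consistent, all kernels in $\mathcal K$ are consistent.

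**Theorem 2.** *Suppose that, for some $a>0$,*

$$h_{\lfloor tn\rfloor}/h_n\to t^{-a}\quad\text{uniformly for }t\text{ in compact subsets of }(0,\infty).\tag{1.5}$$

*A kernel $K$ is determining if, for continuously differentiable $u$,*

$$K*u=0\ \text{ and }\ \sup_x\big(|u(x)|+|x\cdot\nabla u(x)|\big)<\infty\quad\text{imply}\quad u=0.\tag{1.6}$$

*If $K\in\mathcal K$ and* (1.3) *holds, then* (1.6) *is also necessary. Indeed, when it fails there are an $f$ and independent observations with uniformly bounded densities along which, with probability one, $K$ is consistent and the normal kernel is not.*

The first assertion is deterministic, so $h_n$ may depend on the data. Condition (1.6) does not involve $a$. It can often be read from the set $Z=\{\xi:\varphi(\xi)=0\}$.

**Theorem 3.** (a) *Condition* (1.6) *holds if $Z$ is empty, or if $d=1$ and $Z$ has measure zero.*

(b) *If kernels $K'$ and $K''$ have finite first moments and satisfy* (1.6), *so does the product kernel $K'(x)K''(y)$.*

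(c) *Condition* (1.6) *fails if $Z$ contains a piece of smooth hypersurface with at least two nonzero principal curvatures.*

(d) *Suppose that $\int e^{c\|x\|}K(x)\,dx<\infty$ for some $c>0$. If $d\le2$, then* (1.6) *holds. If $d=3$, it holds if and only if $Z$ contains no piece of smooth surface with nonzero Gaussian curvature.*

**Remarks.** Take $h_n\sim cn^{-a}$ with $0<a<1/d$. Devroye and Wagner illustrate their class of kernels with two examples, the uniform densities on a rotated cube and on a Euclidean ball. The first is determining in every dimension, by (a), (b) and the invariance of (1.6) under rotations. The second is determining if and only if $d\le2$, because its characteristic function vanishes on spheres. The same holds for the spherical Epanechnikov kernel. More generally, a compactly supported, spherically symmetric $K\in\mathcal K$ is determining if and only if $d\le2$ or $Z$ is empty. For general kernels in dimension $d\ge4$ we have the criterion (1.6) but no geometric form of it.

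The earlier results known to us derive consistency from assumptions on the law of the sample. This is true of the refinements of the Devroye–Wagner theorem for independent data (Giné and Guillou (2002), Einmahl and Mason (2005), Wu and Wu (2020)). It is also true of the results for mixing sequences and dynamical systems (Zhao and Lin (2013), Hang et al. (2016)), which use regularity of the kernel. Ergodicity alone does not give consistency (Györfi and Lugosi (1992), Adams and Nobel (1998)). Closest in spirit are Devroye (1983), whose necessary and sufficient conditions show that $L_1$ consistency does not depend on the kernel for independent samples, and Nobel, Morvai and Kulkarni (1998), who estimate densities from individual sequences. We have not found an earlier treatment of the implication from one kernel to another for dependent or deterministic data.

Several ideas come from harmonic analysis. The use of several dilates of a kernel to make up for the zeros of $\varphi$ is familiar from the Pompeiu problem (Zalcman (1972)). There the dilates act on one function, whereas here each acts on a different sample. The passage to a limit function in Theorem 2 follows Beurling's (1945) approach to Wiener's theorem. The break between $d=2$ and $d=3$ has the same source as the validity of spectral synthesis for the circle (Herz (1958)) and its failure for the sphere (Schwartz (1948)).

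## 2. Details

Let $\mu$ be the measure with density $f$, let $\mu_n$ be the empirical measure, and put

$$\nu_n=\sum_{i=1}^n(\delta_{X_i}-\mu),\qquad \nu_0=0.$$

Since $f$ is uniformly continuous, it is bounded and $K_h*f\to f$ uniformly as $h\to0$. Thus $K$ is consistent if and only if $\|K_{h_n}*\nu_n\|_\infty=o(n)$. We write $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$, and $W$ denotes the standard normal density.

All comparisons pass through the kernel

$$J(x)=\prod_{j=1}^d\frac{2(x^j-\sin x^j)}{\pi(x^j)^3},\qquad \hat J(\xi)=\prod_{j=1}^d(1-|\xi^j|)_+^2 .$$

It lies between two positive multiples of $\prod_j(1+(x^j)^2)^{-1}$. Hence all of its dilates belong to $\mathcal K$, and

$$J_{bh}\le C(b,b')\,J_{b'h}\qquad\text{for all }b,b',h>0.\tag{2.1}$$

Lemma 1 says that any consistent kernel controls $J$ at large multiples of $h_n$. Lemma 2 says that control of $J$ at small multiples of $h_n$ gives consistency for all of $\mathcal K$. The work in the theorems is to pass from large multiples to small ones. Lemma 3 serves for the counterexamples.

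**Lemma 1.** *If some kernel is consistent, then for some integer $B\ge1$,*

$$D_n:=\frac1n\sup_{b\ge Bh_n}\|J_b*\nu_n\|_\infty\to0.\tag{2.2}$$

**Lemma 2.** *All kernels in $\mathcal K$ are consistent if and only if*

$$\|J_{\varepsilon h_n}*\nu_n\|_\infty=o(n)\qquad\text{for }\varepsilon=1,\tfrac12,\tfrac13,\dots.\tag{2.3}$$

*In that case $\|K_{H_n}*\mu_n-f\|_\infty\to0$ whenever $K\in\mathcal K$, $H_n\to0$ and $\liminf H_n/h_n>0$.*

**Lemma 3.** *Let the $X_i$ be independent, with densities $p_i\le M$ which vanish outside a fixed bounded set, and let $\bar p_n=n^{-1}\sum_1^np_i$. Under* (1.3), *with probability one,*

$$\|K_{h_n}*\mu_n-K_{h_n}*\bar p_n\|_\infty\to0\qquad\text{for all }K\in\mathcal K.$$

**Proof of Lemma 1.** Let $K$ be consistent, and choose $B$ so that $\varphi$ has no zero in $[-1/B,1/B]^d$. Wiener's lemma states that if the Fourier transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with $\hat G$ for some $G\in L_1$ (see Rudin (1962)). Take such a $G$ for $\varphi$ and this cube. For $b\ge Bh$, comparison of Fourier transforms gives $J_b=J_b*G_h*K_h$. Therefore

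$$\|J_b*\nu_n\|_\infty\le\|G\|_1\,\|K_h*\nu_n\|_\infty ,$$

and we take $h=h_n$.

**Proof of Lemma 2.** Condition (2.3) is necessary because $J_\varepsilon\in\mathcal K$. Assume it, and let $K\in\mathcal K$. For $0<\delta\le1$ let $K^+(x)$ and $K^-(x)$ be the supremum and infimum of $K$ over $\{y:\|y-x\|<\delta\}$. By (1.2) and dominated convergence,

$$\int K^\pm\to1\qquad\text{as }\delta\to0.\tag{2.4}$$

Suppose that $H=H_n\ge ch_n$ for large $n$. Put $F_n=J_{\varepsilon h_n}*\mu_n$, which tends to $f$ uniformly, and $\gamma=\int_{\|y\|\ge\delta c/\varepsilon}J$. The density $J_{\varepsilon h_n}$ gives mass at most $\gamma$ to $\{\|y\|\ge\delta H\}$. For $\|y\|<\delta H$ we have $K_H^-(x-y)\le K_H(x)\le K_H^+(x-y)$. Using $0\le K^-\le K$ for the other values of $y$, we obtain

$$(1-\gamma)K_H*\mu_n\le K_H^+*F_n,\qquad K_H^-*F_n\le K_H*\mu_n+\gamma\|K_H*\mu_n\|_\infty .$$

Since $K_H^\pm*F_n\to f\int K^\pm$ uniformly,

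$$\limsup_n\|K_H*\mu_n-f\|_\infty\le\|f\|_\infty\max\left\{\frac{\int K^+}{1-\gamma}-1,\ 1-\int K^-+\frac{\gamma\int K^+}{1-\gamma}\right\}.$$

Let $\varepsilon\to0$, so that $\gamma\to0$, and then let $\delta\to0$.

**Proof of Lemma 3.** We approximate by cubes, in the manner of Devroye and Wagner. Fix $\delta\in\{1,\frac12,\dots\}$ and partition $\mathbf R^d$ into half-open cubes $Q$ of side $\delta h_n$ and volume $|Q|$. Only $O(n)$ of them meet the bounded set. By Bernstein's inequality,

$$P\left\{\Big|\mu_n(Q)-\int_Q\bar p_n\Big|>\eta|Q|\right\}\le2\exp\left(-\frac{n\eta^2|Q|}{2M+\eta}\right).$$

So $\Delta_n=\max_Q|\mu_n(Q)-\int_Q\bar p_n|/|Q|$ tends to zero with probability one, by (1.3) and the Borel–Cantelli lemma. Bounding $K_{h_n}(x-\cdot)$ on each cube by its supremum and infimum gives

$$\|K_{h_n}*\mu_n-K_{h_n}*\bar p_n\|_\infty\le\Delta_n\int K^++M\int(K^+-K^-).$$

The lemma follows from (2.4).

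**Proof of Theorem 1.** (a) We work on the sequence space, with shift $T$. Fix an integer $B$ and rational numbers $\varepsilon,\eta>0$. Replacing the integer in (1.4) by one of its powers, we may suppose that

$$Bh_{An}\le\varepsilon h_n\qquad\text{for all large }n.\tag{2.5}$$

This $A$ does not depend on $\eta$. Consider the events $E_N=\{D_m\le\eta\text{ for all }m\ge N\}$. By Birkhoff's theorem, for almost every $\omega\in E_N$ the set $\{j:T^j\omega\in E_N\}$ has a positive limiting frequency. Each large $n$ therefore lies between two members $j\le n<j'$ of this set with $j'-j=o(n)$.

Put $m=(A+2)n$ and $b=\varepsilon h_n$, and let $i$ be $j$ or $j'$. For large $n$ we have $m-i\ge An\ge N$, so that $b\ge Bh_{m-i}\ge Bh_m$. The identity

$$\nu_i(\omega)=\nu_m(\omega)-\nu_{m-i}(T^i\omega)$$

then gives $\|J_b*\nu_i\|_\infty\le2\eta m$. As measures,

$$\nu_j-(n-j)\mu\le\nu_n\le\nu_{j'}+(j'-n)\mu .$$

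Since $J\ge0$, it follows that $\|J_b*\nu_n\|_\infty\le2\eta m+(j'-j)\|f\|_\infty$. Thus

$$\limsup_n n^{-1}\|J_{\varepsilon h_n}*\nu_n\|_\infty\le2\eta(A+2)$$

almost everywhere on $\bigcup_NE_N$, a set which contains $\{D_n\to0\}$.

Let $\eta\to0$, and discard the countably many null sets which belong to the choices of $B,\varepsilon,\eta$. On the remaining paths, (2.2) for any $B$ implies (2.3). Lemmas 1 and 2 now give (a).

(b) Let $f$ be a continuous density with compact support which is at least $\kappa>0$ on some cube. In that cube choose disjoint balls with centers $z_k$, $k\ge1$. Let $\chi_k$ be a smooth function supported in the $k$th ball, symmetric about $z_k$, with $0\le\chi_k\le1$ and $\chi_k=1$ near $z_k$.

Because (1.4) fails, for each $k$ there are infinitely many $N$ with $h_{kN}\ge h_N/2$. Choose such integers $N_1<N_2<\cdots$ so large that, with $b_k=h_{N_k}$,

$$\int_{\|\xi\|\ge1/b_k}|\hat\chi_k|\le2^{-k},\qquad\chi_k(x)=1\ \text{ for }\|x-z_k\|\le kb_k .$$

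Put $g_k(x)=\chi_k(x)\sin(3(x^1-z_k^1)/b_k)$, so that $\int g_k=0$. If $h\ge b_k/2$, the transform of $J_h$ vanishes outside $\{\|\xi\|\le2/b_k\}$. Fourier inversion then gives

$$\|J_h*g_k\|_\infty\le2^{-k}\qquad\text{for }h\ge b_k/2.\tag{2.6}$$

Choose $\theta_k\in[1/(2N_k),1/N_k]$ so that $2\pi,\theta_1,\theta_2,\dots$ are rationally independent. Let $U_1,U_2,\dots$ be independent and uniform on $[0,2\pi)$. Given these, let the $X_i$ be independent with densities

$$p_i=f+\kappa\sum_k\cos(U_k+i\theta_k)\,g_k .$$

This sequence is a factor of the product of an ergodic rotation and an independent, identically distributed sequence. It is therefore stationary and ergodic, and its marginal density is $f$. By Lemma 3, applied conditionally, we need only examine

$$\bar p_n-f=\kappa\sum_kc_{k,n}g_k,\qquad c_{k,n}=\cos\Big(U_k+\frac{(n+1)\theta_k}2\Big)\frac{\sin(n\theta_k/2)}{n\sin(\theta_k/2)} .$$

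Here $|c_{k,n}|\le\min(1,2\pi N_k/n)$. If $n\le kN_k$, then $h_n\ge b_k/2$ and (2.6) applies. Since the $g_k$ have disjoint supports,

$$\|J_{h_n}*(\bar p_n-f)\|_\infty\le\kappa\max_{k:\,kN_k<n}\frac{2\pi N_k}n+\kappa\sum_{k:\,kN_k\ge n}2^{-k}\to0 .$$

So $J$ is consistent. On the other hand, at $x_k=z_k+(\pi b_k/6,0,\dots,0)$,

$$W_{b_k}*(\bar p_{N_k}-f)(x_k)=\kappa e^{-9/2}c_{k,N_k}+o(1).$$

The ratio of sines in $c_{k,N_k}$ exceeds $0.9$, and the phases are independent and uniform. Hence $\limsup_k|c_{k,N_k}|\ge0.9$ with probability one, and $W$ is not consistent. This proves Theorem 1.

For Theorem 2 we need to describe a ripple which keeps out of sight as the bandwidth changes. A *hidden curve* for $K$ is a Lipschitz map $s\mapsto u_s$ from $[1,2]$ into real $L_\infty(\mathbf R^d)$, not identically zero, such that

$$K_s*u_s=0\qquad\text{for all }s\in[1,2].\tag{2.7}$$

Convolution with $W$ is injective on $L_\infty$ and preserves these properties. We may thus assume that $u_s(x)$ and $\nabla u_s(x)$ are bounded and continuous in $(s,x)$.

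**Lemma 4.** *A kernel has a hidden curve if and only if* (1.6) *fails.*

**Proof of Lemma 4.** If $u$ violates (1.6), then $u_s(x)=u(x/s)$ is a hidden curve. Conversely, given a hidden curve, choose $s_0\in(1,2)$ and $x_0$ with $u_{s_0}(s_0x_0)\ne0$. Let $\psi\ge0$ be a nonzero smooth function supported close to $s_0$, and put

$$u(x)=\int\psi(s)\,u_s(sx)\,\frac{ds}s .$$

Then $u$ is bounded and continuously differentiable, $u(x_0)\ne0$, and $K*u=0$ by (2.7). For $\lambda$ near 1, a change of variable gives

$$u(\lambda x)=\int\psi(s/\lambda)\,u_{s/\lambda}(sx)\,\frac{ds}s .$$

Hence $|u(\lambda x)-u(x)|\le C|\lambda-1|$ with $C$ independent of $x$, and so $|x\cdot\nabla u(x)|\le C$.

**Proof of Theorem 2.** Suppose that $K$ is consistent but some kernel in $\mathcal K$ is not. We construct a hidden curve. By Lemma 2 there are $\varepsilon,\eta>0$, integers $n_k\to\infty$ and points $y_k$ such that, with $b_k=h_{n_k}$,

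$$|J_{\varepsilon b_k}*\nu_{n_k}(y_k)|\ge\eta n_k .$$

For $s\in[1,2]$ let $m_k(s)=\lfloor s^{-1/a}n_k\rfloor$, so that $h_{m_k(s)}/b_k\to s$. Define

$$u_s^k(y)=n_k^{-1}\,(J_{\varepsilon b_k}*\nu_{m_k(s)})(y_k+b_ky).$$

The Lipschitz property will come from positivity. Let $m=m_k(s)$, and let $m'$ be either 0 or $m_k(s')$ with $s'\ge s$. The measure

$$\lambda=\sum_{m'<i\le m}\delta_{X_i}=\nu_m-\nu_{m'}+(m-m')\mu$$

is nonnegative. Take $B$ from Lemma 1. Then (2.1) and (2.2) give

$$0\le J_{\varepsilon b_k}*\lambda\le CJ_{3Bb_k}*\lambda\le C(m-m')\|f\|_\infty+o(n_k)$$

uniformly on $\mathbf R^d$. Consequently, for a constant $C'$ independent of $s$ and $s'$,

$$\limsup_k\|u_s^k\|_\infty\le C',\qquad\limsup_k\|u_s^k-u_{s'}^k\|_\infty\le C'|s-s'| .$$

Pass to a subsequence along which $u_s^k$ has a weak-star limit $u_s$ for every rational $s\in[1,2]$. These limits extend to a Lipschitz map on $[1,2]$.

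With $m=m_k(s)$, the consistency of $K$ gives

$$\|K_{h_m/b_k}*u_s^k\|_\infty\le n_k^{-1}\|K_{h_m}*\nu_m\|_\infty\to0 .$$

Also $K_{h_m/b_k}\to K_s$ in $L_1$. So (2.7) holds for rational $s$, and by continuity for all $s$. Finally, take $V\in L_1$ with $\hat V=1$ on $[-1/\varepsilon,1/\varepsilon]^d$. Then $V*u_1^k=u_1^k$, and

$$|V*u_1(0)|=\lim_k|u_1^k(0)|\ge\eta .$$

Thus $(u_s)$ is a hidden curve, and (1.6) fails by Lemma 4.

For the converse, assume (1.3), and let $K\in\mathcal K$ have a hidden curve. We place rescaled copies of it in widely separated blocks of the data. (Blocks drawn from oscillating densities are also used by Nobel, Morvai and Kulkarni (1998).) Put $t_0=2^{-1/a}$. Define $v_t=0$ for $0\le t<t_0$, and

$$v_t=(s-1)(2-s)u_s,\quad s=t^{-a},\qquad\text{for }t_0\le t\le1 .$$

Then $v_1=0$, and after multiplication by a positive constant, $\|v_t-v_{t'}\|_\infty\le|t-t'|$.

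Let $\chi$ be continuous and supported in $[-1,1]^d$, with $0\le\chi\le1=\chi(0)$. Let $f$ be a continuous density with compact support which is at least $\kappa>0$ on $[-4,4]^d$, and let $z=(3,0,\dots,0)$. Take integers $N_0=0$ and $N_k>N_{k-1}/t_0$, and put $b_k=h_{N_k}$. For $N_{k-1}<i\le N_k$ set

$$q_i(x)=N_k\,\chi(x)\big(v_{i/N_k}-v_{(i-1)/N_k}\big)(x/b_k),\qquad p_i(x)=f(x)+\kappa\big(q_i(x)-q_i(x-z)\big).$$

Since $|q_i|\le\chi$, the $p_i$ are probability densities as in Lemma 3. Let the $X_i$ be independent with these densities.

For $N_{k-1}<n\le N_k$ and $t=n/N_k$, the sum of the $q_i$ telescopes:

$$\bar q_n(x):=\frac1n\sum_{i=1}^nq_i(x)=t^{-1}\chi(x)\,v_t(x/b_k).$$

This vanishes if $t<t_0$. Let $G$ be any kernel. By (1.5), the continuity of dilation in $L_1$ and the uniform continuity of $\chi$,

$$G_{h_n}*\bar q_n(x)=t^{-1}\chi(x)\,(G_{t^{-a}}*v_t)(x/b_k)+o(1),\tag{2.8}$$

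uniformly in $x$ and in $t\in[t_0,1]$. For $G=K$ the main term is zero, so $K$ is consistent by Lemma 3.

For $G=W$, choose $t_1\in(t_0,1)$ and $y$ with $W_{t_1^{-a}}*v_{t_1}(y)\ne0$. Along $n=\lfloor t_1N_k\rfloor$, expression (2.8) has a nonzero limit at $x=b_ky$ and tends to zero at $x=b_ky-z$. By Lemma 3, $W$ is not consistent. This proves Theorem 2.

For bounded $w$ and smooth, compactly supported $\alpha$, write $\langle w,\alpha\rangle=\int w\hat\alpha$. The *spectrum* $\operatorname{sp}(w)$ is the support of the distribution $\alpha\mapsto\langle w,\alpha\rangle$. The last lemma belongs to the theory of spectral synthesis. It rests on the argument of Beurling and Pollard (Pollard (1953)); see Domar (1971) and Müller (1982) for synthesis on hypersurfaces. We prove the form that we need.

**Lemma 5.** *Let $U=U'\times U''$ be an open box in $\mathbf R^k\times\mathbf R^{d-k}$, $k<d$, and let $S$ be the graph of a smooth map $p:U'\to U''$. Suppose either that $k\le1$, or that $k=2$, $d=3$ and the Hessian determinant of $p$ vanishes identically. If $w$ is bounded, $\operatorname{sp}(w)\cap U\subset S$, and $\alpha\in C_c^\infty(U)$ vanishes on $S$, then $\langle w,\alpha\rangle=0$.*

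**Proof of Lemma 5.** Let $\rho$ be the Fourier transform of a smooth probability density supported in the unit ball, and put $w_r(x)=w(x)\rho(rx)$. Then $\langle w_r,\alpha\rangle\to\langle w,\alpha\rangle$ as $r\to0$, and $\operatorname{sp}(w_r)$ lies within distance $r$ of $\operatorname{sp}(w)$. For small $r$, every $\xi=(\xi',\xi'')$ in $\operatorname{sp}(w_r)\cap\operatorname{supp}\alpha$ therefore satisfies $\|\xi''-p(\xi')\|\le Cr$.

Let $\zeta\in C_c^\infty(\mathbf R^{d-k})$ equal 1 on $\{\|t\|\le C+1\}$, and put

$$\alpha_r(\xi)=\alpha(\xi)\,\zeta\big((\xi''-p(\xi'))/r\big),\qquad\Gamma_r(y)=r^{-d}\hat\alpha_r(y/r).$$

Then

$$|\langle w_r,\alpha\rangle|=|\langle w_r,\alpha_r\rangle|\le\|w\|_\infty\int|\rho|\,|\Gamma_r| .\tag{2.9}$$

The function $\alpha_r$ is $O(r)$, and its support has measure $O(r^{d-k})$. By Plancherel's theorem, $\|\Gamma_r\|_2=O(r^{1-k/2})$. This settles the case $k\le1$.

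In the remaining case $\Gamma_r$ is bounded in $L_2$, and

$$\Gamma_r(y)=r^{-3}\int e^{iy''t/r}\zeta(t/r)\left\{\int e^{i(y'\cdot\xi'+y''p(\xi'))/r}\,\alpha(\xi',p(\xi')+t)\,d\xi'\right\}dt .$$

By Sard's theorem, $\nabla p(U')$ has measure zero. So for almost every $y$ the phase $y'\cdot\xi'+y''p(\xi')$ has no critical point in $U'$. For such $y$, three integrations by parts show that the inner integral is $O(r^3)$ uniformly in $t$, whence $\Gamma_r(y)\to0$. Being bounded in $L_2$ and tending to zero almost everywhere, $|\Gamma_r|$ tends to zero weakly in $L_2$. Thus (2.9) tends to zero.

**Proof of Theorem 3.** (a) If $Z$ is empty, Wiener's theorem says that $K*u=0$ has no nonzero bounded solution. Now let $d=1$, and let $u$ satisfy the hypotheses of (1.6). Then $u'$ is bounded and square integrable, and $K*u'=0$. If $Z$ has measure zero, Plancherel's theorem gives $u'=0$. So $u$ is constant, and $u=K*u=0$.

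(b) Suppose that the product kernel has a hidden curve, and put

$$v_s(x,y)=\int K''(z)\,u_s(x,y-sz)\,dz .$$

This is Lipschitz in $s$, since $\nabla u_s$ is bounded and $K''$ has a first moment. For each $y$ we have $K'_s*v_s(\cdot,y)=0$ for all $s$, so $v_s=0$ by Lemma 4. This says that $K''_s*u_s(x,\cdot)=0$ for each $x$ and all $s$. Lemma 4 now gives $u_s=0$, a contradiction.

(c) We use the theorem of Littman (1963): if a smooth hypersurface has at least $l$ nonzero principal curvatures at each point, then the Fourier transform of a smooth, compactly supported density on it is $O(\|x\|^{-l/2})$. Let $\sigma$ be a probability measure with such a density on the given piece of $Z$, and let $u=\operatorname{Re}\hat\sigma$. Littman's theorem, applied to the measures $\xi^j\,d\sigma(\xi)$, gives $\nabla u(x)=O(\|x\|^{-1})$. Also $u$ is bounded, $u(0)=1$ and $K*u=0$. So (1.6) fails.

(d) In view of (c), it remains to prove (1.6) when $d\le2$, or when $d=3$ and $Z$ contains no piece of surface with nonzero Gaussian curvature. The moment condition makes $\varphi$ real analytic. Suppose that $u$ violates (1.6), and put

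$$E=\operatorname{sp}(u),\qquad w=x\cdot\nabla u,\qquad R\alpha=\xi\cdot\nabla\alpha .$$

The set $E$ is not empty. Since $\langle u,\varphi\alpha\rangle=\langle K*u,\alpha\rangle=0$, it is contained in $Z$. Integration by parts gives

$$\langle w,\alpha\rangle=\langle u,R\alpha\rangle ,\tag{2.10}$$

so the spectrum of the bounded function $w$ lies in $E$.

Consider pairs consisting of an open set $U$ and a real analytic submanifold $S$ of $U$ with $\emptyset\ne E\cap U\subset S$. One such pair is $S=U=\mathbf R^d$. Choose a pair for which $k=\dim S$ is least. After shrinking $U$ about a point of $E$ and permuting coordinates, $U$ is a box $U'\times U''$ and $S$ is the graph of an analytic map $p:U'\to U''$ (or $S=U$, if $k=d$). We claim that

$$\text{an analytic function on }U\text{ which vanishes on }E\cap U\text{ vanishes on }S.\tag{2.11}$$

This is clear for $k=0$. For $k\ge1$, take a real such function and regard its restriction to $S$ as a function on $U'$. If the restriction is not identically zero, then by analyticity some partial derivative of it does not vanish identically on $E\cap U$. Choose one of least order. A derivative of order one less then vanishes on $E\cap U$ and has nonzero gradient at some point of $E\cap U$. Near that point, $E$ lies in an analytic manifold of dimension $k-1$. This contradicts the choice of $k$, and proves (2.11).

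Applying (2.11) to $\varphi$ gives $S\subset Z$, and hence $k<d$. If $k=2$, then $d=3$, and by hypothesis the Gaussian curvature of $S$ vanishes everywhere. In all cases, therefore, Lemma 5 applies to both $u$ and $w$.

Let $\beta$ be a component of $\xi''-p(\xi')$, and let $\psi\in C_c^\infty(U)$. Both $\beta\psi$ and $\beta R\psi$ vanish on $S$. By Lemma 5 and (2.10),

$$0=\langle w,\beta\psi\rangle=\langle u,\psi R\beta\rangle+\langle u,\beta R\psi\rangle=\langle u,\psi R\beta\rangle .$$

Since $\psi$ is arbitrary, $R\beta$ vanishes on $E\cap U$, and by (2.11) it vanishes on $S$. The radial vector field is thus tangent to $S$. For $\xi\in S$ we conclude that $t\xi\in S\subset Z$ for all $t$ near 1. By analyticity $\varphi(t\xi)=0$ for all real $t$, which contradicts $\varphi(0)=1$. This proves Theorem 3.

**Remark.** Theorem 1(a) has a counterpart for convergence in probability. Under its hypotheses, suppose that (1.1) holds in probability for one kernel. The proof of Lemma 1 gives $D_n\to0$ in probability. With $A$ as in (2.5) and $n$ large,

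$$n^{-1}\|J_{\varepsilon h_n}*\nu_n\|_\infty\le(A+1)D_{(A+1)n}+A\,D_{An}\circ T^n ,$$

and by stationarity the right side tends to zero in probability. The proof of Lemma 2 applies along any subsequence on which (2.3) holds almost surely. Hence (1.1) holds in probability for every kernel in $\mathcal K$.
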